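\documentclass[a4paper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\mcal}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\pl}{\partial}
\newcommand{\ve}{\varepsilon}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}

\title{\LARGE \bf Lossless Finite-Dimensional Memory in Partially Observable Stochastic Control and its Sharp Existence Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Memory-limited partially observable stochastic control (ML-POSC) compresses the observation history into a finite-dimensional memory that obeys a stochastic differential equation. Because the history is infinite-dimensional, this compression is expected to lose information. We ask whether it has to. We call a memory lossless if its present value almost surely determines the whole history through a Borel decoder. On a finite horizon with nondegenerate observation noise, we prove that a well-posed lossless memory whose coefficients have a given concave modulus of continuity in the memory variable exists if and only if the memory has more dimensions than the observation and the modulus is weaker than Lipschitz. Consequently, a single noiseless memory with one more dimension than the observation reproduces every history-dependent control exactly, whatever the system and the cost. In contrast, a memory with locally Lipschitz coefficients or full-rank noise is never lossless, although a smooth memory can recall the whole history with probability arbitrarily close to one. In the LQG problem, no locally Lipschitz memory of lower dimension than the state reproduces a minimal Kalman controller, even with a Borel control function.
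\end{abstract}

\section{INTRODUCTION}
A controller that sees a system through a noisy sensor has to remember what it has seen. In partially observable stochastic control (POSC), the control may depend on the entire observation history, which is usually summarized by the posterior distribution of the state \cite{ben}. Both objects are infinite-dimensional in general.

Tottori and Kobayashi \cite{tk} introduced memory-limited POSC (ML-POSC) to avoid this requirement. Their controller keeps a finite-dimensional memory, which follows a stochastic differential equation (SDE) driven by the observation. They interpret this memory as a compression of the history. In the Linear-Quadratic-Gaussian (LQG) problem, they show that the compression costs nothing when the memory is noiseless, free of charge, and as large as the state, because it can then run the Kalman filter.

However, their framework raises a more basic question, which to our knowledge has not been asked. Can the compression be lossless? In other words, can the present value of a uniquely solvable finite-dimensional SDE determine the entire path that has driven it? Such a memory would make ML-POSC equivalent to POSC for all systems at once.

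Earlier results do not settle this question. The general positive results are approximations: finite-state controllers, finite-window controllers, and finite models are nearly optimal under suitable assumptions \cite{yb,ky,dpy}. The classical results on exactness are negative: the cubic sensor and other nonlinear problems have no finite-dimensional filter \cite{hms,cm}. These theorems assume that both the filter dynamics and its readout are smooth, whereas ML-POSC imposes no smoothness on the control functions. In discrete time, it is folklore that one real number can store any history by interleaving digits. This trick does not directly apply to an SDE, which moves continuously and must absorb new information at every instant without erasing the old digits.

In this work, we answer the question by a necessary and sufficient condition. Consider a finite horizon and a $d_y$-dimensional observation with nondegenerate noise, and allow any Borel decoder. A well-posed lossless memory of dimension $d_z$, whose coefficients have the concave modulus of continuity $\rho$ in the memory variable, exists if and only if
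\begin{align}
d_z\geq d_y+1\qquad\text{and}\qquad\lim_{r\downarrow0}\frac{\rho(r)}{r}=\infty.\label{eq:cond}
\end{align}
Thus, an arbitrarily slight relaxation of the Lipschitz condition allows one additional noiseless coordinate to hold the whole history. The state dimension plays no role. For a scalar observation, losslessness is even generic in a Banach space of two-dimensional memories. With two additional coordinates, the observation gain can be made independent of the memory.

We also determine what goes wrong in the Lipschitz case. A locally Lipschitz memory of dimension $d_z$ determines at most $d_z$ functionally independent smooth statistics of the history, even through a Borel readout. This gives lower bounds on the dimension of exact filters and controllers with no regularity assumption on the readout. Nevertheless, a smooth memory can recall the history exactly outside an event of arbitrarily small probability.

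The ideas behind our proofs have several precedents. In statistics, Denny \cite{denny} constructed a continuous real function of several variables that is one-to-one almost everywhere, while Hipp \cite{hipp} showed that real-valued locally Lipschitz sufficient statistics are much more restricted. Our construction is modeled on Katok's paradoxical foliation \cite{milnor}, each leaf of which meets a set of full measure in at most one point. We combine it with the Doss--Sussmann representation of integrable SDEs \cite{doss,suss} and the category argument for generic uniqueness \cite{bmo}. Malliavin calculus was used to study the dimension of filters by Ocone \cite{ocone}.

The remaining sections proceed as follows. Sec.~\ref{sec:review} recalls ML-POSC. Sec.~\ref{sec:lossless} defines lossless memory and states the main theorem. Sec.~\ref{sec:construction} constructs lossless memories, and Sec.~\ref{sec:limits} gives the obstructions. Sec.~\ref{sec:lqg} treats the LQG problem. Sec.~\ref{sec:conclusion} discusses limitations and open questions.

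\section{REVIEW OF MEMORY-LIMITED PARTIALLY OBSERVABLE STOCHASTIC CONTROL}\label{sec:review}
In this section, we recall the framework of \cite{tk} and fix the probabilistic setting.

\subsection{Problem formulation}
On a finite interval $[0,T]$, the state $x_t\in\mb{R}^{d_x}$, the observation $y_t\in\mb{R}^{d_y}$, and the memory $z_t\in\mb{R}^{d_z}$ satisfy
\begin{align}
dx_t&=b(t,x_t,u_t)dt+\sigma(t,x_t,u_t)d\omega_t,\label{eq:state}\\
dy_t&=h(t,x_t)dt+d\nu_t,\qquad y_0=0,\label{eq:obs}\\
dz_t&=v(t,z_t)dt+\kappa(t,z_t)dy_t+\eta(t,z_t)d\xi_t.\label{eq:mem}
\end{align}
The standard Wiener processes $\omega,\nu,\xi$ and the initial values $x_0,z_0$ are independent. We have substituted the memory control function into the coefficients of (\ref{eq:mem}). We have also normalized the observation noise. A noise $\gamma(t)d\nu_t$, with $\gamma\gamma^\top$ and its inverse bounded, takes this form when $dy_t$ is multiplied by $(\gamma\gamma^\top)^{-1/2}$.

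We identify the history $y_{0:t}$ with the stopped path $s\mapsto y_{s\wedge t}$ in $\mcal{W}:=C([0,T];\mb{R}^{d_y})$, which carries the supremum norm $\|\cdot\|$. POSC uses controls $u_t=u(t,y_{0:t})$, and ML-POSC uses controls $u_t=u(t,z_t)$. In both cases, $u$ is a Borel function. The objective $J[u]$ is the expectation of
\begin{align}
\int_0^Tf(t,x_t,u_t)dt+g(x_T),\label{eq:cost}
\end{align}
where $f,g\geq0$. ML-POSC may also charge a memory cost such as $v^\top Mv$.

\subsection{Problem reformulation}
We use the reference probability formulation that underlies the Zakai equation \cite{ben}. Under the reference probability $\mb{P}$, the processes $\omega,y,\xi$ are independent standard Wiener processes, independent of $x_0,z_0$. A control is admissible if (\ref{eq:state}) has a unique strong solution, $\int_0^T|h(t,x_t)|^2dt<\infty$ almost surely, and
\begin{align}
\Lambda^u:=\exp\left(\int_0^Th^\top(t,x_t)dy_t-\frac12\int_0^T|h(t,x_t)|^2dt\right)
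\end{align}
has mean one. Then (\ref{eq:obs}) holds under the physical probability $\Lambda^u\mb{P}$, and $J[u]$ is the expectation of (\ref{eq:cost}) under that probability.

All physical probabilities are equivalent to $\mb{P}$. Therefore, almost sure statements about the memory depend on neither the system nor the control. From now on, $\mb{E}$ is the expectation under $\mb{P}$, and $\mcal{F}_t$ is the completed filtration of $(z_0,y,\xi)$.

\section{LOSSLESS MEMORY}\label{sec:lossless}
In this section, we make our question precise and state its answer.

\subsection{Problem formulation}
A memory is \emph{well-posed} if $v,\kappa,\eta$ are Borel and locally bounded, and (\ref{eq:mem}) has a pathwise unique, non-exploding strong solution from every initial time and point. Uniqueness is essential, since otherwise the history could be hidden in the choice of a solution. Under $\mb{P}$, a well-posed memory is a Markov process with a Borel transition function \cite[Sec.~10.1]{sv}.

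A memory is \emph{lossless at time $t$} if $y_{0:t}$ is almost surely equal to a Borel function of $z_t$. It is \emph{lossless} if there is a Borel decoder $D:[0,T]\times\mb{R}^{d_z}\to\mcal{W}$ such that
\begin{align}
\mb{P}\left(D(t,z_t)=y_{0:t}\ \text{for all }t\in[0,T]\right)=1.\label{eq:lossless}
\end{align}

A \emph{modulus} is a continuous, concave, nondecreasing function $\rho$ on $[0,\infty)$ that vanishes at zero and is positive elsewhere. A memory is \emph{$\rho$-continuous} if its coefficients at $(t,z)$ and $(t,z')$ differ by at most $C\rho(|z-z'|)$ for a constant $C$. Lipschitz conditions likewise refer to the variable $z$ and are uniform in $t$.

\subsection{Existence condition}
\begin{theo}\label{th:main}
Let $\rho$ be a modulus. A well-posed, $\rho$-continuous, lossless memory of dimension $d_z$ exists if and only if (\ref{eq:cond}) holds.
\end{theo}
\begin{proof}
Sufficiency follows from Theorem~\ref{th:exist}, after appending constant coordinates if $d_z>d_y+1$. The first condition is necessary by Theorem~\ref{th:dim}. If the second one fails, concavity gives $\rho(r)\leq Cr$, and Theorem~\ref{th:lip} applies.
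\end{proof}

For example, the modulus $\rho(r)=r\log(e+1/r)$ admits a lossless memory of dimension $d_y+1$. The modulus $\rho(r)=r$ admits none in any finite dimension.

\section{CONSTRUCTION OF LOSSLESS MEMORY}\label{sec:construction}
In this section, we fix a modulus $\rho$ such that $\rho(r)/r\to\infty$ as $r\downarrow0$.

\subsection{Memory with one additional dimension}
We consider noiseless memories $z_t=(y_t,m_t)$ with $z_0=0$. The first $d_y$ coordinates copy the present observation, and the rest obey
\begin{align}
dm_t=\alpha(t,z_t)dt+\beta(t,z_t)dy_t.\label{eq:m}
\end{align}
We call the Borel function $\pi=(\alpha,\beta)$ the \emph{field} of the memory, and define
\begin{align}
\|\pi\|_\rho:=\sup_{t,z}|\pi(t,z)|+\sup_{t,\,z\neq z'}\frac{|\pi(t,z)-\pi(t,z')|}{\rho(|z-z'|)}.
\end{align}

\begin{theo}\label{th:exist}
Let $m_t\in\mb{R}$. For every $\ve>0$, there is a field with $\|\pi\|_\rho<\ve$ whose memory is well-posed and lossless.
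\end{theo}
\begin{proof}
See Appendix A.
\end{proof}

The mechanism is as follows. On a short time interval, we choose the field so that a function $\ell(t,z_t)$ is conserved. The memory then slides along a level set of $\ell$, and the value of $\ell$ is what it retains. We replace $\ell$ with
\begin{align}
\hat\ell=r\left\{S\left(\ell/r+\theta\right)+a(y)\right\},\label{eq:refine}
\end{align}
where $S$ is a smooth staircase, $\theta$ is a phase, and $a(y)$ encodes the small cell that contains $y$. This rounds $\ell$ to the scale $r$ and writes the cell of $y$ into the vacated digits. As a result, the single number $\hat\ell$ nearly determines the whole point $z$ with high probability.

The key fact is that the field changes by $O(r)$, while its Lipschitz constant stays bounded as $r\downarrow0$. Such a change is negligible in $\|\cdot\|_\rho$, although it is not negligible in the Lipschitz norm. The operation can therefore be repeated on ever finer time grids.

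\subsection{Generic memory}
For $d_y=1$ and $m_t\in\mb{R}$, lossless memories are typical in the following sense. Let $\mcal{S}$ be the space of smooth fields on $[0,T]\times\mb{R}^2$ that are bounded together with all their derivatives and vanish for large $|y|$. Its closure $\mcal{S}_\rho$ in $\|\cdot\|_\rho$ is a Banach space of fields that are continuous in $(t,z)$.

\begin{theo}\label{th:generic}
Let $d_y=1$. The fields whose memories are well-posed and lossless contain a dense $G_\delta$ subset of $\mcal{S}_\rho$.
\end{theo}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Memory with additive observation}
In the LQG problem with memory limitation of \cite{tk}, the gain $\kappa$ depends only on time. One more coordinate is enough to meet this restriction.

\begin{theo}\label{th:additive}
There is a well-posed, $\rho$-continuous, lossless memory of dimension $d_y+2$ of the form $dz_t=v(t,z_t)dt+\kappa(t)dy_t$, where $v$ and $\kappa$ are bounded and Borel.
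\end{theo}
\begin{proof}
See Appendix C.
\end{proof}

\subsection{Comparison with partially observable stochastic control}
\begin{theo}\label{th:equiv}
Fix a memory given by Theorem~\ref{th:exist}. For every system and cost of Sec.~\ref{sec:review} with horizon $T$ and observation dimension $d_y$, POSC and ML-POSC have the same admissible control processes. Hence, the infimum of $J$ is the same, and it is attained in one problem if and only if it is attained in the other. A memory cost $v^\top M(t)v$ adds at most $\ve^2T\sup_t\|M(t)\|$.
\end{theo}
\begin{proof}
By (\ref{eq:lossless}), $u(t,y_{0:t})=u(t,D(t,z_t))$ for all $t$ almost surely. Conversely, the strong solution $z_t$ is a function of $y_{0:t}$, because $z_0=0$ and $\eta=0$. The last claim follows from $v=(0,\alpha)$ and $|\alpha|<\ve$.
\end{proof}

For the same reason, the posterior distribution of the state is a Borel function of $(t,z_t)$. In this sense, the cubic sensor has an exact two-dimensional filter. The nonexistence theorem of \cite{hms} therefore does not extend to time-dependent log-Lipschitz dynamics with a Borel readout.

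\section{OBSTRUCTIONS TO LOSSLESS MEMORY}\label{sec:limits}
In this section, we show that neither condition in (\ref{eq:cond}) can be dropped, even if the history is required at only one time.

\subsection{Memory dimension and memory noise}
\begin{theo}\label{th:dim}
Suppose that a well-posed memory has $d_z\leq d_y$, or that $\kappa\kappa^\top+\eta\eta^\top$ is nonsingular everywhere. Then it is not lossless at any time $t>0$.
\end{theo}
\begin{proof}
See Appendix D.
\end{proof}

No continuity is assumed here. A lossless memory needs $d_y$ directions to receive the observation and one further direction that is free of noise.

\subsection{Lipschitz memory}
Let $\mb{D}^{1,p}$ be the Malliavin--Sobolev space of functionals of $y$, and let $\mcal{D}F\in L^2([0,T];\mb{R}^{d_y})$ be the derivative of $F$ \cite{nualart}. A Wiener integral $\int_0^Te^\top(s)dy_s$ belongs to every $\mb{D}^{1,p}$, and its derivative is $e$.

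\begin{theo}\label{th:lip}
Consider a well-posed memory with locally Lipschitz coefficients. Let $N>d_z$, and suppose that $F_1,\dots,F_N\in\mb{D}^{1,2N}$ are almost surely equal to Borel functions of $z_t$. Then $\mcal{D}F_1,\dots,\mcal{D}F_N$ are linearly dependent almost surely. In particular, $z_t$ determines at most $d_z$ linearly independent Wiener integrals, and the memory is not lossless at any time $t>0$.
\end{theo}
\begin{proof}
See Appendix E.
\end{proof}

As an example, let the state be constant in time and uniformly distributed on $[0,1]$, and let $h(t,x)=e^{tx}$. The posterior density at time $t>0$ is continuous, and the ratio of its values at $x$ and $0$ determines $\int_0^t(e^{sx}-1)dy_s$. These integrals span an infinite-dimensional space. Hence, no locally Lipschitz memory determines the posterior, whereas the two-dimensional memory of Theorem~\ref{th:exist} does.

\subsection{Smooth memory with small failure probability}
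Theorem~\ref{th:lip} depends on the requirement of probability one. It cannot be strengthened to a uniform lower bound on the probability of forgetting.

\begin{theo}\label{th:smooth}
For every $\ve>0$, there are a real function $\alpha(t,y)$, smooth and bounded together with all its derivatives, and a continuous decoder $D$ such that $z_t=(y_t,\int_0^t\alpha(s,y_s)ds)$ satisfies
\begin{align}
\mb{P}\left(D(t,z_t)=y_{0:t}\ \text{for all }t\in[0,T]\right)\geq1-\ve.
\end{align}
\end{theo}
\begin{proof}
See Appendix F.
\end{proof}

\section{LINEAR-QUADRATIC-GAUSSIAN PROBLEM}\label{sec:lqg}
The Kalman filter is recovered in \cite[Theorem 6]{tk} with $d_z=d_x$. In this section, we examine whether a nonlinear memory can be smaller.

\subsection{Problem formulation}
Let $b=A(t)x+B(t)u$, $\sigma=\sigma(t)$, $h=H(t)x$, $f=x^\top Q(t)x+u^\top R(t)u$, and $g=x^\top Px$. The matrices are continuous in $t$, with $Q,P\succeq O$ and $R\succ O$, and $x_0$ is Gaussian. The optimal control of POSC is \cite{ben}
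\begin{align}
u_t^*=-K\check\mu_t,\qquad d\check\mu_t=(A-BK-LH)\check\mu_tdt+Ldy_t,\label{eq:kalman}
\end{align}
where $\check\mu_0$ is the mean of $x_0$, $K=R^{-1}B^\top\Psi$, and $L=\check\Sigma H^\top$. Here, $\Psi$ solves the control Riccati equation, and $\check\Sigma$ is the error covariance of the Kalman filter. Let $\Phi$ be the transition matrix of $A-BK-LH$. The Gramians of the controller (\ref{eq:kalman}) are
\begin{align}
W_c(t)&:=\int_0^t\Phi(t,s)L(s)L^\top(s)\Phi^\top(t,s)ds,\\
W_o(t)&:=\int_t^T\Phi^\top(s,t)K^\top(s)K(s)\Phi(s,t)ds.
\end{align}
We call the controller \emph{minimal} if both are nonsingular at some time $t$. A memory \emph{reproduces} the controller if there is a Borel function $u$ such that $u(s,z_s)=u_s^*$ almost surely for almost every $s$.

\subsection{Derivation of minimum memory dimension}
\begin{theo}\label{th:lqg}
If a well-posed, locally Lipschitz memory reproduces (\ref{eq:kalman}), then $d_z\geq\operatorname{rank}(W_o(t)W_c(t))$ for all $t$. If the controller is minimal, the least dimension of such a memory is exactly $d_x$.
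\end{theo}
\begin{proof}
See Appendix G.
\end{proof}

The gap from Theorem~\ref{th:equiv} can be arbitrarily large. Take $A=Q=\sigma=O$, $B=R=P=\check\Sigma(0)=I$, and $H(t)=(1,t,\dots,t^{d_x-1})$. Then $K$ is a positive multiple of $I$, and $\Phi(t,s)L(s)$ is a positive multiple of $\check\Sigma(t)H^\top(s)$. Hence, the controller is minimal. A Lipschitz memory needs $d_x$ dimensions to reproduce it, while two dimensions suffice for a log-Lipschitz memory.

\section{CONCLUSION}\label{sec:conclusion}
We have determined the dimensions and the moduli of continuity for which the memory of ML-POSC can be lossless on a finite horizon. Finite dimension alone does not separate ML-POSC from POSC. Once the memory is larger than the observation, a loss of information must come from another restriction, such as a Lipschitz condition or full-rank noise.

Our lossless memories are not practical devices. In particular, an exact decoder is never locally H\"older continuous at a time $t>0$. Its range would have finite Hausdorff dimension, whereas any number of samples of $y$ have a joint density. The results thus support the decision in \cite{tk} to model the memory noise together with the memory size.

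Several questions remain. The fields of Theorems~\ref{th:exist} and \ref{th:additive} may be discontinuous in time, and those of Theorem~\ref{th:generic} are only known to be continuous in time. We do not know whether a lossless memory can have a constant gain $\kappa$ or zero drift, or whether $d_y+1$ dimensions suffice in Theorem~\ref{th:additive}.

\section*{APPENDIX}
\subsection{Proof of Theorem \ref{th:exist}}
We first reduce exact recall to approximate recall. In this reduction, $m$ may have any dimension. Define
\begin{align}
\mcal{E}(D,z):=\mb{E}\left[1\wedge\sup_{t\leq T}\|D(t,z_t)-y_{0:t}\|\right].
\end{align}
A field is \emph{$\ve$-accurate} if it is bounded and Lipschitz, and its solution from $z_0=0$ satisfies $\mcal{E}(D,z)<\ve$ for some Borel decoder $D$ that is Lipschitz in $z$.

\begin{lemm}\label{le:baire}
Let $\mcal{X}$ be a nonempty complete metric space whose points define bounded fields that are continuous in $z$. Assume that, along every convergent sequence in $\mcal{X}$, the fields are uniformly bounded and converge to the field of the limit uniformly on bounded sets. If the $\ve$-accurate points are dense for every $\ve>0$, then the well-posed lossless points contain a dense $G_\delta$ set.
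\end{lemm}
\begin{proof}
Each field has a weak solution from every initial condition \cite[Sec.~6.1]{sv}. Let $\pi^0$ be a $2^{-n}$-accurate point with decoder $D$. Let $z$ be any solution for a point $\pi$, and let $z^0$ be the solution for $\pi^0$ with the same $y$ and the same initial condition. Doob's and Gronwall's inequalities give
\begin{align}
\mb{E}\sup_t|z_t-z_t^0|^2\leq C\,\mb{E}\int|\pi(t,z_t)-\pi^0(t,z_t)|^2dt,\label{eq:stab}
\end{align}
where $C$ depends only on $T$ and the Lipschitz constant of $\pi^0$.

As $\pi\to\pi^0$, the right-hand side tends to zero uniformly over all solutions started at any time in the ball $|z|\leq n$, because these solutions have uniformly bounded second moments. Thus, $\pi^0$ has an open neighborhood with two properties:
\begin{itemize}
\item[(i)] All these solutions satisfy $\mb{E}\sup_t|z_t-z_t^0|<2^{-n}$.
\item[(ii)] All solutions from $z_0=0$ satisfy $\mcal{E}(D,z)<2^{-n}$.
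\end{itemize}
Property (ii) uses the Lipschitz continuity of $D$. Let $\mcal{O}_n$ be the union of these neighborhoods over all $2^{-n}$-accurate points. It is open and dense, so $\bigcap_n\mcal{O}_n$ is a dense $G_\delta$ set by Baire's theorem.

Let $\pi\in\bigcap_n\mcal{O}_n$. By (i), two solutions with the same $y$ and initial condition are at expected distance less than $2^{1-n}$ for all large $n$. Hence, pathwise uniqueness holds, and the Yamada--Watanabe theorem gives well-posedness. By (ii), there are decoders $D_n$ with $\sum_n\mcal{E}(D_n,z)<\infty$. Almost surely, $D_n(t,z_t)\to y_{0:t}$ uniformly in $t$. Setting $D=\lim_nD_n$ where the limit exists, and $D=0$ elsewhere, we obtain (\ref{eq:lossless}).
\end{proof}

We now let $m\in\mb{R}$. A \emph{label} on $[s,s']$ is a smooth real function $\ell(t,y,m)$ such that every derivative of positive order is bounded and $\inf\pl_m\ell>0$. Its field $\pi[\ell]=(\alpha,\beta)$ is defined by
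\begin{align}
\beta_i:=-\frac{\pl_{y_i}\ell}{\pl_m\ell},\qquad X_i:=\pl_{y_i}+\beta_i\pl_m,\qquad\alpha:=-\frac{\pl_t\ell}{\pl_m\ell}+\frac12\sum_{i=1}^{d_y}X_i\beta_i.\label{eq:field}
\end{align}
This field is bounded together with all its derivatives. The Stratonovich form of (\ref{eq:m}) is $dm=-(\pl_t\ell/\pl_m\ell)dt+\beta\circ dy$. By the chain rule, $\ell(t,z_t)$ is constant on $[s,s']$.

\begin{lemm}\label{le:refine}
Let $\ell$ be a label on $[s,s']$, let $p$ be a probability measure on $\mb{R}^{d_y+1}$, and let $\ve>0$. There are a label $\hat\ell$ and a Borel map $G:\mb{R}\to\mb{R}^{d_y+1}$ such that
\begin{align}
\int1\wedge|G(\hat\ell(s,z))-z|\,p(dz)<\ve,\qquad\|\pi[\hat\ell]-\pi[\ell]\|_\rho<\ve.\label{eq:refined}
\end{align}
Moreover, $\pi[\hat\ell]=\pi[\ell]$ for large $|y|$.
\end{lemm}
\begin{proof}
Fix $\delta\in(0,1/2)$. Choose disjoint compact sets $E_0,\dots,E_{N-1}\subset\mb{R}^{d_y}$ of diameter at most $\delta$ with $p(y\in\bigcup_kE_k)\geq1-\delta$. Choose $a\in C_c^\infty(\mb{R}^{d_y})$ with $a=k/N$ on $E_k$. Choose a smooth function $S$ with
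\begin{align}
S'>0,\qquad S(\cdot+1)=S(\cdot)+1,\qquad S(0)=0,\qquad S(1-\delta)<1/N.
\end{align}
Let $0<r\leq\delta$ and $\Theta:=\ell/r+\theta$. By averaging over the phase, there is $\theta\in[0,1]$ such that the fractional part of $\Theta(s,z)$ is at most $1-\delta$ with $p$-probability at least $1-\delta$. The function $\hat\ell$ in (\ref{eq:refine}) is a label.

Call $z$ good if this fractional part is at most $1-\delta$ and $y\in E_k$ for some $k$. The good points have probability at least $1-2\delta$. At a good point,
\begin{align}
\hat\ell(s,z)/r\in\lfloor\Theta(s,z)\rfloor+\left[k/N,(k+1)/N\right).
\end{align}
Hence, $\hat\ell(s,z)$ determines the pair $(\lfloor\Theta(s,z)\rfloor,k)$. Two good points with the same pair differ by at most $\delta$ in both $y$ and $\ell(s,\cdot)$. Their distance is therefore at most $C_\ell\delta$, where $C_\ell$ depends only on $\ell$. Let $G$ return one good point for each pair that occurs, and zero otherwise. The integral in (\ref{eq:refined}) is at most $(2+C_\ell)\delta$. We fix $\delta$ so that this is less than $\ve$, and then fix $a$ and $S$. The scale $r\leq\delta$ remains free.

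Write $\pi[\hat\ell]=(\hat\alpha,\hat\beta)$, $q_i:=-\pl_{y_i}a/\pl_m\ell$, and $\varphi:=1/S'$. We have $\pl_t\hat\ell/\pl_m\hat\ell=\pl_t\ell/\pl_m\ell$ and $X_i\Theta=0$. Substitution into (\ref{eq:field}) gives
\begin{align}
\hat\beta_i-\beta_i&=rq_i\varphi,\\
\hat\alpha-\alpha&=\frac r2\sum_i\left\{(X_iq_i+q_i\pl_m\beta_i)\varphi+q_i^2(\pl_m\ell)\varphi\varphi'+rq_i(\pl_mq_i)\varphi^2\right\},
\end{align}
where $\varphi$ and $\varphi'$ are evaluated at $\Theta$. These differences vanish for large $|y|$. Each term is the product of $r$ or $r^2$, a fixed bounded function with bounded gradient, and a smooth periodic function of $\Theta$. Thus, the differences are bounded by $Cr$ and their $z$-gradients by $C$, uniformly in $r$ and $\theta$. Since $\rho(\tau)$ and $\tau/\rho(\tau)$ are nondecreasing,
\begin{align}
\|\pi[\hat\ell]-\pi[\ell]\|_\rho\leq Cr+C\sup_{\tau>0}\frac{\min(2r,\tau)}{\rho(\tau)}=Cr+\frac{2Cr}{\rho(2r)}.\label{eq:small}
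\end{align}
The right-hand side tends to zero as $r\downarrow0$.
\end{proof}

Let $\mcal{G}$ be the set of fields that equal $\pi[\ell_j]$ on $[t_j,t_{j+1})$ for some partition $0=t_0<\dots<t_n=T$ and some labels $\ell_j$ on $[t_j,t_{j+1}]$. The last interval of a partition always includes $T$.

\begin{lemm}\label{le:dense}
For $\pi\in\mcal{G}$ and $\ve>0$, there is an $\ve$-accurate field $\hat\pi\in\mcal{G}$ with $\|\hat\pi-\pi\|_\rho\leq2\ve$ that agrees with $\pi$ for large $|y|$.
\end{lemm}
\begin{proof}
Let $Y_j:=(y_{t_0},\dots,y_{t_j})$, with the maximum norm over the samples. Let $\iota_j(Y_j)\in\mcal{W}$ be its linear interpolation, kept constant after $t_j$. The map $\iota_j$ is $1$-Lipschitz. By the continuity of $y$, we can refine the partition until
\begin{align}
\mb{E}\left[1\wedge\max_{j<n}\sup_{t\in[t_j,t_{j+1}]}\|\iota_j(Y_j)-y_{0:t}\|\right]<\frac\ve2.\label{eq:interp}
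\end{align}
We successively choose labels $\hat\ell_j$ with $\|\pi[\hat\ell_j]-\pi[\ell_j]\|_\rho<\ve$ and Lipschitz maps $D_j$ such that
\begin{align}
\mb{E}\left[1\wedge|D_j(\hat\ell_j(t_j,z_{t_j}))-Y_j|\right]\leq j\ve/n^2,\label{eq:ind}
\end{align}
where $z$ is the memory defined by the new labels. For $j=0$, take $\hat\ell_0=\ell_0$ and $D_0=0$.

Suppose that the choices up to $j-1$ have been made. They fix the joint law of $(z_{t_j},Y_j)$. Define the Lipschitz map
\begin{align}
F(y,m):=\left(D_{j-1}(\hat\ell_{j-1}(t_j,y,m)),\,y\right).
\end{align}
Because $\hat\ell_{j-1}$ is conserved on $[t_{j-1},t_j]$, we have $\mb{E}[1\wedge|F(z_{t_j})-Y_j|]\leq(j-1)\ve/n^2$. Apply Lemma~\ref{le:refine} to $\ell_j$ and the law of $z_{t_j}$. If its tolerance is small enough, replacing $F(z_{t_j})$ with $F(G(\hat\ell_j(t_j,z_{t_j})))$ adds less than $\ve/(2n^2)$ to the error. Every Borel map on $\mb{R}$ can be approximated in probability by Lipschitz maps. We can therefore replace $F\circ G$ with a Lipschitz map $D_j$ that satisfies (\ref{eq:ind}).

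Finally, set $D(t,z):=\iota_j(D_j(\hat\ell_j(t,z)))$ on the $j$th interval. This decoder is Lipschitz in $z$, and $D(t,z_t)$ is constant on each interval. Adding (\ref{eq:interp}) and (\ref{eq:ind}) for $j<n$ gives $\mcal{E}(D,z)<\ve$.
\end{proof}

An $\ve$-accurate field is also $\ve'$-accurate for $\ve'>\ve$. Hence, Lemma~\ref{le:dense} allows us to apply Lemma~\ref{le:baire} to the closure of $\mcal{G}$ in $\|\cdot\|_\rho$. This closure contains the zero field, which has the label $\ell=m$. Well-posed lossless fields therefore exist arbitrarily close to zero, which proves Theorem~\ref{th:exist}.

\subsection{Proof of Theorem \ref{th:generic}}
Let $\pi=(\alpha,\beta)\in\mcal{S}$ and $s\in[0,T)$. Define $\ell(s,y,m)$ as the value at $y=0$ of the solution of $dm/dy=\beta(s,y,m)$ through $(y,m)$. Extend $\ell$ to $t\geq s$ by solving
\begin{align}
\pl_t\ell+\left\{\alpha-\tfrac12(\pl_y+\beta\pl_m)\beta\right\}\pl_m\ell=0.
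\end{align}
Both steps use flows of smooth fields with bounded derivatives. They act over bounded intervals, because $\beta$ vanishes for large $|y|$. Hence, $\ell$ is a label, with bounds that are uniform in $s$.

By (\ref{eq:field}), $\pi[\ell]=\pi$ at time $s$, and $\pi[\ell]=0$ for large $|y|$. Consequently, $\pi[\ell]-\pi$ and its $z$-gradient are uniformly $O(t-s)$. These two quantities control $\|\cdot\|_\rho$, since $\rho(\tau)\geq\rho(1)\min(1,\tau)$. Restarting this construction at each point of a fine partition, we approximate $\pi$ by fields in $\mcal{G}$ that vanish for large $|y|$.

By Lemma~\ref{le:dense}, there is thus an $\ve$-accurate $\hat\pi\in\mcal{G}$, arbitrarily close to $\pi$, that vanishes for large $|y|$. Let $\chi:[0,T]\to[0,1]$ be smooth and vanish near the partition points of $\hat\pi$. Then $\pi+\chi(\hat\pi-\pi)$ belongs to $\mcal{S}$ and is at least as close to $\pi$ as $\hat\pi$ is. If the set $\{\chi\neq1\}$ has small enough measure, (\ref{eq:stab}) with $\pi^0=\hat\pi$ shows that this field is still $\ve$-accurate. Lemma~\ref{le:baire} with $\mcal{X}=\mcal{S}_\rho$ completes the proof.

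\subsection{Proof of Theorem \ref{th:additive}}
Let $m\in\mb{R}^2$ in (\ref{eq:m}). We take a matrix $\beta=\beta(t)$ with zero second row, and
\begin{align}
\alpha(t,y,m)=\bar\alpha(t,m-\beta(t)y).
\end{align}
Let $\mcal{G}_2$ be the set of pairs $(\bar\alpha,\beta)$ such that, on each interval of some partition, $\beta$ is constant and $\bar\alpha$ is smooth and bounded with all its derivatives. Let $\mcal{X}$ be its closure in the norm $\|\bar\alpha\|_\rho+\sup_t|\beta(t)|$. Every point of $\mcal{X}$ defines a bounded $\rho$-continuous field, and the convergence assumption of Lemma~\ref{le:baire} holds. It remains to approximate a given point of $\mcal{G}_2$ by $\ve$-accurate points.

The process $c_t:=m_t-\beta(t)y_t$ satisfies $\dot c=\bar\alpha(t,c)$ between partition points. At $t_j$, its second component is continuous. Its first component jumps by $-\Delta_j$, where $\Delta_j$ is the first component of $(\beta(t_j)-\beta(t_j-))y_{t_j}$.

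Insert finely spaced new partition points. At each of them, add to the first row of $\beta$ a tiny nonzero jump along a coordinate vector, taking the coordinates in cyclic order. The total change of $\beta$ can be arbitrarily small. The new $\Delta_j$ are known multiples of samples of the coordinates of $y$. Interpolation therefore gives Lipschitz functions of $(\Delta_1,\dots,\Delta_j)$ that approximate the history as in (\ref{eq:interp}).

For $t$ in the $j$th interval, the inverse flow expresses $c_{t_j}$ as a Lipschitz function of $z_t$. Thus, the induction of Lemma~\ref{le:dense} applies, with $c_{t_j}$ in place of the conserved label, once we prove the following claim: an arbitrarily small change of $\bar\alpha$ on $[t_j,t_{j+1})$ allows $(c_{t_j},\Delta_{j+1})$ to be estimated from $c_{t_{j+1}}$ with any prescribed accuracy in probability.

Let $\Xi_t$ be the flow of the unchanged $\bar\alpha$ on this interval, normalized by $\Xi_{t_{j+1}}=\mathrm{id}$. Put $\zeta:=\Xi_{t_j}^{-1}(c_{t_j})\in\mb{R}^2$. Apply the construction of Lemma~\ref{le:refine} in the plane, with the label $\zeta_2$ and the law of $\zeta$. For fixed $S,a$ and every small $r$, it gives
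\begin{align}
\hat\ell(\zeta)=r\{S(\zeta_2/r+\theta)+a(\zeta_1)\},
\end{align}
which determines $\zeta$ as accurately as required. With $\lambda_t:=(t-t_j)/(t_{j+1}-t_j)$, the maps
\begin{align}
\Gamma_t(\zeta):=\left(\zeta_1,\,(1-\lambda_t)\zeta_2+\lambda_t\hat\ell(\zeta)\right)
\end{align}
are diffeomorphisms. In the variables $(\zeta_1,\zeta_2/r)$, they commute with unit translation of the second variable and depend on $r$ only through $\theta\in[0,1]$. Their velocity field is therefore $(0,rk(t,\zeta_1,\zeta_2/r))$, where $k$ and its derivatives are bounded uniformly in $r$.

Replace $\bar\alpha$ with the velocity field of $\Xi_t\circ\Gamma_t$. The change is $O(r)$ with a gradient of order one, so it tends to zero in $\|\cdot\|_\rho$ by (\ref{eq:small}). The new memory satisfies
\begin{align}
c_{t_{j+1}}=(\zeta_1-\Delta_{j+1},\,\hat\ell(\zeta)).
\end{align}
The second component gives an estimate of $\zeta$, and hence of $c_{t_j}=\Xi_{t_j}(\zeta)$. The first component then gives an estimate of $\Delta_{j+1}$. This proves the claim.

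\subsection{Proof of Theorem \ref{th:dim}}
Suppose that the memory is lossless at time $t_1>0$, and put $\mcal{A}:=\kappa\kappa^\top+\eta\eta^\top$. We first show that
\begin{align}
\det\mcal{A}(t,z_t)>0\quad\text{for almost every }t\leq t_1,\ \text{almost surely}.\label{eq:nondeg}
\end{align}
Only the case $d_z\leq d_y$ needs an argument. Let $\Pi(t,z)$ be the orthogonal projection onto $\ker\kappa(t,z)$, and define
\begin{align}
y_t':=\int_0^t(I-2\Pi(s,z_s))dy_s.
\end{align}
By L\'evy's theorem, $(y',\xi)$ is an $\mcal{F}_t$-Wiener process. Since $\kappa\Pi=O$, the same process $z$ solves (\ref{eq:mem}) with $y'$ in place of $y$. Pathwise uniqueness implies that $(z,y')$ and $(z,y)$ have the same law. The decoder applied to $z_{t_1}$ therefore returns both $y_{0:t_1}$ and $y'_{0:t_1}$. The quadratic variation of $y-y'$ then shows that $\Pi(t,z_t)=O$ for almost every $t\leq t_1$. Thus, $\kappa(t,z_t)$ has rank $d_y\geq d_z$, which proves (\ref{eq:nondeg}).

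Let $s:=t_1/2$, and let $Y$ be the arctangent of the first component of $y_s$. Then $Y=\psi(z_{t_1})$ for a bounded Borel function $\psi$. Define the Borel function $\phi(t,z):=\mb{E}[\psi(z_{t_1})\,|\,z_t=z]$ through the transition function. For each $t\in[s,t_1]$, the Markov property gives
\begin{align}
Y=\mb{E}[Y|\mcal{F}_t]=\phi(t,z_t)\quad\text{almost surely}.\label{eq:level}
\end{align}

We use the following result \cite[Sec.~6.3]{bkrs}. If a finite nonnegative measure $\mu$ on $(s,t_1)\times\mb{R}^{d_z}$ solves a Fokker--Planck equation with locally bounded Borel coefficients and diffusion matrix $\mcal{A}\succeq O$, then $(\det\mcal{A})^{1/(d_z+1)}\mu$ is absolutely continuous. By It\^o's formula, this applies to $\mu^\zeta:=p_t^\zeta(dz)dt$, where $p_t^\zeta$ is the law of the memory started from $\zeta$ at time $s$.

By (\ref{eq:nondeg}), (\ref{eq:level}), and conditioning on $\mcal{F}_s$, the measure $\mu^{z_s}$ is almost surely concentrated on $\{\det\mcal{A}>0\}\cap\{\phi=Y\}$. Hence, the level set $\{\phi=Y\}$ almost surely has positive Lebesgue measure. A function has at most countably many such level sets, while $Y$ has no atoms. This is a contradiction.

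\subsection{Proof of Theorem \ref{th:lip}}
The chain rule is unavailable for a Borel readout. We replace it with the following consequence of the classical divergence structure of the Jacobian. Related properties of the level sets of Lipschitz maps are studied in \cite{abc}.

\begin{lemm}\label{le:jac}
Let $U\subset\mb{R}^N$ be open and $N>d_z$. Let $Z\in W^{1,N}_{\rm loc}(U;\mb{R}^{d_z})$ and $F\in W^{1,N}_{\rm loc}(U;\mb{R}^N)$. If $F=\phi(Z)$ almost everywhere for a Borel map $\phi$, then $\det\nabla F=0$ almost everywhere.
\end{lemm}
\begin{proof}
Write $[w_1,\dots,w_N]:=\det(\nabla w_1,\dots,\nabla w_N)$. For $w_i\in W^{1,N}_{\rm loc}(U)$ and $\chi\in C_c^\infty(U)$, integration by parts and mollification give
\begin{align}
\int\chi\,[w_1,w_2,\dots,w_N]\,d\theta=-\int w_1\,[\chi,w_2,\dots,w_N]\,d\theta.\label{eq:piola}
\end{align}
Suppose that $[Z_j,w_2,\dots,w_N]=0$ almost everywhere for every $j$. For $w_1=\psi(Z)$ with $\psi\in C_c^\infty$, the left-hand side vanishes by the chain rule. Thus, the image under $Z$ of the finite signed measure $[\chi,w_2,\dots,w_N]d\theta$ is zero, and the right-hand side vanishes for every bounded Borel $\psi$. By truncation, it also vanishes for $\psi=\phi_i$, because $F_i[\chi,w_2,\dots,w_N]$ is integrable by H\"older's inequality. Applying (\ref{eq:piola}) with $w_1=F_i$ gives $[F_i,w_2,\dots,w_N]=0$ almost everywhere.

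Every bracket of $N$ components of $Z$ vanishes, because it has a repeated entry. By the preceding paragraph and induction on $k$, every bracket of $k$ components of $F$ and $N-k$ components of $Z$ vanishes almost everywhere. The case $k=N$ is the assertion.
\end{proof}

Let $F=(F_1,\dots,F_N)=\phi(z_t)$ almost surely. Fix bounded functions $e_1,\dots,e_N\in L^2([0,T];\mb{R}^{d_y})$. For $\theta\in\mb{R}^N$, define
\begin{align}
y_s^\theta:=y_s+\sum_{j=1}^N\theta_j\int_0^se_j(\tau)d\tau.
\end{align}
Let $F^\theta$ and $z^\theta$ be Borel versions of $F$ and $z$ evaluated at $(z_0,y^\theta,\xi)$. By the Cameron--Martin theorem, the laws of $y^\theta$ and $y$ are equivalent. For each $\theta$, we therefore have $F^\theta=\phi(z_t^\theta)$ almost surely, and $z^\theta$ solves (\ref{eq:mem}) with the additional drift $\kappa\sum_j\theta_je_j$.

Almost surely, $\theta\mapsto F^\theta$ belongs to $W^{1,N}_{\rm loc}$, with
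\begin{align}
\pl_{\theta_j}F_i^\theta=\langle\mcal{D}F_i,e_j\rangle(y^\theta).\label{eq:slice}
\end{align}
This is immediate for smooth cylindrical functionals. It extends to $\mb{D}^{1,2N}$ by approximation, since the Cameron--Martin formula gives $\mb{E}|V(y^\theta)|^N\leq C(\mb{E}|V|^{2N})^{1/2}$ for every functional $V$, locally uniformly in $\theta$.

For an integer $n$, multiply the memory coefficients by a smooth compactly supported function that equals one on $|z|\leq n$. Let $z^{n,\theta}$ solve the resulting equation driven by $(y^\theta,\xi)$. The Burkholder and Gronwall inequalities give
\begin{align}
\mb{E}\sup_s|z_s^{n,\theta}-z_s^{n,\theta'}|^p\leq C|\theta-\theta'|^p
\end{align}
for every $p\geq2$ and all $\theta,\theta'$ in a bounded set. By Kolmogorov's criterion, $z^{n,\theta}$ has a version that is continuous in $\theta$ for the supremum norm. By Fatou's lemma, the difference quotients of $\theta\mapsto z_t^{n,\theta}$ in each coordinate are almost surely bounded in $L^N$ on each ball along a subsequence. Since $N\geq2$, this map belongs to $W^{1,N}_{\rm loc}$.

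The random sets $U_n:=\{\theta:\sup_s|z_s^{n,\theta}|<n\}$ are open. By local uniqueness, non-explosion, and Fubini's theorem, almost surely their union has full measure and $F^\theta=\phi(z_t^{n,\theta})$ for almost every $\theta\in U_n$. Lemma~\ref{le:jac} shows that the matrix (\ref{eq:slice}) is singular for almost every $\theta$. Using Fubini's theorem and the equivalence of laws again, we obtain
\begin{align}
\det\left(\langle\mcal{D}F_i,e_j\rangle\right)_{i,j}=0\quad\text{almost surely}.
\end{align}
This holds simultaneously for a countable dense set of tuples $(e_1,\dots,e_N)$, and hence for all tuples by continuity. Thus, the Gram determinant of $\mcal{D}F_1,\dots,\mcal{D}F_N$ vanishes almost surely. The remaining assertions follow by taking Wiener integrals for the $F_i$.

\subsection{Proof of Theorem \ref{th:smooth}}
Let $(t_n)_{n\geq1}$ be dense in $(0,T)$. For each $n$, choose disjoint closed cubes $E_{n,k}$, $0\leq k<N_n$, of diameter at most $1/n$, whose interiors contain $y_{t_n}$ with probability greater than $1-2^{-n}\ve$. By continuity, there is $0<\tau_n<\min(1/n,T-t_n)$ such that $y$ stays in a single cube $E_{n,k_n}$ throughout $[t_n,t_n+\tau_n]$ with probability greater than $1-2^{-n}\ve$. Choose a compact set $\mcal{K}\subset\mcal{W}$ of probability at least $1-\ve$ on which this happens for every $n$.

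Take $a_n\in C_c^\infty(\mb{R}^{d_y})$ with $a_n=k$ on $E_{n,k}$. Take a smooth function $\chi_n$ that increases from $0$ to $1$ on $[t_n,t_n+\tau_n]$ and is constant on either side. Define
\begin{align}
\alpha(t,y):=\sum_nw_n\chi_n'(t)a_n(y).
\end{align}
The weights $w_n>0$ decrease so fast that the series converges uniformly with all its derivatives and $\sum_{l>n}w_lN_l<w_n$. On $\mcal{K}$,
\begin{align}
m_t:=\int_0^t\alpha(s,y_s)ds=\sum_nw_n\chi_n(t)k_n.
\end{align}

If $t_n<t<t_n+\tau_n$, then $k_n=a_n(y_t)$ is known from $z_t$. Subtracting these terms from $m_t$ leaves $\sum_{n:\,t_n+\tau_n\leq t}w_nk_n$. The condition on the weights determines the digits of this sum one after another. For $s<t$, take a subsequence along which $t_n\to s$. Eventually $t_n+\tau_n\leq t$, and the centers of $E_{n,k_n}$ converge to $y_s$.

Therefore, the continuous map $(t,y_{0:t})\mapsto(t,z_t)$ is injective on the compact set $\{(t,y_{0:t}):t\in[0,T],\,y\in\mcal{K}\}$. Its inverse is continuous. Dugundji's extension theorem extends the $\mcal{W}$-valued component of this inverse to a continuous decoder on the whole space.

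\subsection{Proof of Theorem \ref{th:lqg}}
Fix $t$. Since $y$ is a Wiener process under $\mb{P}$, (\ref{eq:kalman}) gives
\begin{align}
\mb{E}[u(s,z_s)|\mcal{F}_t]=\mb{E}[u_s^*|\mcal{F}_t]=-K(s)\Phi(s,t)\check\mu_t
\end{align}
for almost every $s>t$. By the Markov property, the left-hand side is a Borel function of $z_t$. The span of the rows of $K(s)\Phi(s,t)$ over these times contains the rows of $W_o(t)$. Hence, $W_o(t)\check\mu_t$ is a Borel function of $z_t$.

Up to a constant, this vector consists of Wiener integrals, and its covariance is $W_oW_cW_o$. Theorem~\ref{th:lip} yields
\begin{align}
d_z\geq\operatorname{rank}(W_oW_cW_o)=\operatorname{rank}(W_oW_c).
\end{align}
For a minimal controller, this rank equals $d_x$ at some time. The Lipschitz memory $z_t=\check\mu_t$ attains the bound.

\end{document}
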